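# A Short Proof of the Regret Bound for Decentralized Cooperative Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Martínez-Rubio, Kanade and Rebeschini for their decentralized bandit algorithm DDUCB. One Gaussian integral controls the gossip weights, the random number of samples and both tails of the estimation error. A deterministic count of pulls finishes the proof. The constants are slightly better than the original ones, and the argument also covers the smaller confidence radius in the original pseudocode. As in the original proof, mixing is derived from the symmetry of the communication matrix. The original statement omits this hypothesis, and we show that it is false without it.

## 1 Introduction

When several agents face the same stochastic multi-armed bandit, a sample drawn by one of them is useful to all. If they can only talk to their neighbors in a graph, the sample reaches the others late, and a gossip protocol delivers it with a slightly wrong weight. Martínez-Rubio, Kanade and Rebeschini [9] showed that neither effect matters much. Their algorithm, Decentralized Delayed UCB (DDUCB), has the regret of a centralized upper confidence bound (UCB) policy, up to a constant factor and an additive term that does not grow with time.

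**Problem Formulation.** We seek the simplest proof of this result [9, Theorem 3.2], with no change to the algorithm and no loss in the constants. The main difficulty is that an agent's estimate is a weighted average in which both the weights and the number of terms depend on past rewards.

**Main Contributions.** The original analysis proves tail bounds for a fixed list of weights and then sums over the possible sample sizes. We bound a single exponential moment of the estimate that the agent actually holds, so the sample size never has to be fixed.

- The proof consists of two short lemmas and a counting argument. It quotes no concentration inequality and no convergence rate.
- The leading constant improves from $32(1+1/11)$ to $32(1+1/21)$. The additive factor improves from $N(6C+1)+4$ to $N(2C+1)+9$, where $N$ is the number of agents and $C$ is the length of a mixing stage.
- The pseudocode and the proof in [9] use confidence radii that differ by a factor $\sqrt2$. We treat both at once.

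The printed statement of the theorem needs two corrections, concerning the symmetry of the communication matrix and a rounding in the asymptotic bound. Remark 3.3 shows that no proof can avoid them.

**Future work.** The bound holds for a nonsymmetric matrix whenever the stages are long enough for it to mix. We do not address how agents could choose such a length from local information.

### 1.1 Related Work

**Distributed Algorithms.** Chebyshev acceleration of gossip is standard, see Scaman et al. [11]. Our Lemma 3.1 is the mixing lemma of [9], in entrywise form and with a shorter proof. The counterexample in Appendix C uses the finite-time averaging of de Bruijn graphs, studied by Delvenne, Carli and Zampieri [6].

**Decentralized Bandits.** The only proof of the DDUCB bound that we know is the one in [9]. Like that proof, ours keeps the comparison of indices of Auer, Cesa-Bianchi and Fischer [3], and charges delays additively as in Joulani, György and Szepesvári [7]. Landgren, Srivastava and Leonard [8] handle random gossip weights, for another algorithm, by a moment generating function bound followed by peeling. Later guarantees, such as those of Barnea, Lancewicki and Mansour [4], also concern other algorithms.

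**Self-Normalized Processes.** The Gaussian integral is the method of mixtures of Robbins and Siegmund [10]. Our Lemma A.1 is a variant of Theorem 2.1 of de la Peña, Klass and Lai [5], and we claim no novelty for the technique. Abbasi-Yadkori, Pál and Szepesvári [1] used it to design confidence sets for bandits. The closest application is by Amani and Thrampoulidis [2], who combine those sets with Chebyshev gossip on a symmetric matrix in a new algorithm for linear bandits. Our observation is that the $N$ initial pulls of each arm already supply the regularization that the method needs. It therefore applies to the unmodified index of DDUCB.

## 2 Model and Problem Formulation

There are $N\ge2$ agents on the vertices of a connected undirected graph, and $K\ge2$ arms with means $\mu_1\ge\dots\ge\mu_K$, not all equal. Put $\Delta_k=\mu_1-\mu_k$. In round $t$, agent $j$ pulls an arm $I_{t,j}$, receives a fresh independent sample $X_{t,j}$ from it, and exchanges messages with her neighbors. Rewards are subgaussian: there is $\sigma>0$ such that a sample $X$ from any arm $k$ satisfies $\mathbb E\,e^{x(X-\mu_k)/\sigma}\le e^{x^2/2}$ for all real $x$.

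Let $n^k_{t,j}$ count the pulls of arm $k$ by agent $j$ in rounds $1,\dots,t$, and let $n_t^k=\sum_j n_{t,j}^k$. The regret is
$$R(T)=\sum_{k=1}^K\Delta_k\,\mathbb E[n_T^k].$$

A *communication matrix* is a matrix $P\in\mathbb R^{N\times N}$ whose rows and columns sum to one and whose off-diagonal entries vanish outside the edges of the graph. Its eigenvalues are required to be real, with $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$. We write $\lambda=|\lambda_2|$ and assume $\lambda>0$, since DDUCB divides by it.

## 3 Algorithm

Let $\mathsf T_C$ be the Chebyshev polynomial of degree $C$, so that $\mathsf T_C(\cos\theta)=\cos C\theta$ and $\mathsf T_C(\cosh\theta)=\cosh C\theta$. Put $q_C(x)=\mathsf T_C(x/\lambda)/\mathsf T_C(1/\lambda)$. In $C$ rounds of communication the network can multiply a vector by $q_C(P)$. After rescaling by $N$, agent $i$ then holds the data of agent $j$ with weight
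$$w_{ij}=N\,q_C(P)_{ij}.$$
Since $q_C(1)=1$, we have $\sum_jw_{ij}=N$.

**Lemma 3.1.** *Let $P$ be a symmetric communication matrix, let $0<\varepsilon<1$, and let $C\ge\ln(2N/\varepsilon)/\sqrt{2\ln(1/\lambda)}$ be an integer. Then*
$$|w_{ij}-1|\le\varepsilon\qquad\text{for all } i,j.\tag{1}$$

We now recall DDUCB from [9, Section 3]. In the first $K$ rounds every agent pulls every arm once. In the next $C$ rounds she acts on her own samples, in a way that plays no role below. Call the times $\tau=K,K+C,K+2C,\dots$ *checkpoints*. During rounds $\tau+1,\dots,\tau+C$, the network applies $q_C(P)$ to the reward sums and counts from rounds up to $\tau$ that have not yet been mixed. Agent $i$ adds the result to her totals and obtains
$$A^k_{\tau,i}=\sum_{j=1}^Nw_{ij}\,n^k_{\tau,j},\qquad \widehat\mu^k_{\tau,i}=\frac1{A^k_{\tau,i}}\sum_{t\le\tau}\sum_{j=1}^Nw_{ij}\,\mathbf 1\{I_{t,j}=k\}\,X_{t,j}.$$
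She then selects an arm that maximizes
$$U^k_{\tau,i}=\widehat\mu^k_{\tau,i}+\sqrt{\frac{c\,\sigma^2\ln (N\tau)}{A^k_{\tau,i}}}$$
and pulls it in rounds $\tau+C+1,\dots,\tau+2C$.

In the notation of [9], $A^k_{\tau,i}=Na_i^k$ and $\widehat\mu^k_{\tau,i}=\alpha_i^k/a_i^k$. For an exploration parameter $\eta$, the pseudocode there has $c=2\eta$ and the proof has $c=4\eta$. The main theorem takes $\eta=2$, so we allow every $c\in[4,8]$. The symbol $\lesssim$ hides a universal constant.

**Theorem 3.2 (Regret of DDUCB).** *Let $P$ be a symmetric communication matrix. Run DDUCB with $c\in[4,8]$, $\varepsilon=1/22$ and $C=\lceil\ln(2N/\varepsilon)/\sqrt{2\ln(1/\lambda)}\rceil$. Then, for all $T\ge1$:*

1. *In finite time,*
$$R(T)<\sum_{k:\Delta_k>0}\frac{32(1+1/21)\,\sigma^2\ln(TN)}{\Delta_k}+\Big(N(2C+1)+9\Big)\sum_{k=1}^K\Delta_k.$$
2. *Consequently,*
$$R(T)\lesssim\sum_{k:\Delta_k>0}\frac{\sigma^2\ln(TN)}{\Delta_k}+N\left\lceil\frac{\ln N}{\sqrt{\ln(1/\lambda)}}\right\rceil\sum_{k=1}^K\Delta_k.$$

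*The first bound also holds for every communication matrix, symmetric or not, and every stage length $C\ge1$ for which (1) is true.*

The proof is in Appendix A. Since $4NC\ge8$, we have $N(2C+1)+9<N(6C+1)+4$. Hence item 1 implies the finite-time bound of [9, Theorem 3.2].

**Remark 3.3 (Lower bounds and the form of the statement).** The statement in [9] asks only that $P$ have real eigenvalues. Its proof bounds the operator norm of $q_C(P)-\mathbf 1\mathbf 1^\top/N$ by the spectral radius, which is valid for symmetric $P$ but not in general. Appendix C shows that both regret bounds can fail if one assumes only real eigenvalues.

The asymptotic bound in [9] is written without the ceiling. This changes it by at most a factor of two when $\lambda\ge e^{-\ln^2N}$. The ceiling cannot be dropped as $\lambda,\sigma\to0$, because the first $K$ rounds alone cost $N\sum_k\Delta_k$.

**Remark 3.4 (Comparison with previous work).** The proof in [9] has four parts:

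1. A Chebyshev error estimate quoted from numerical analysis, followed by a monotonicity claim for an auxiliary function.
2. A weighted Hoeffding inequality for each tail.
3. A decomposition over the possible numbers of pulls, with a union bound.
4. A sum over a piecewise-defined time index, estimated through the zeta function.

Here part 1 becomes the inequality $\cosh\theta\le e^{\theta^2/2}$. Parts 2 and 3 are replaced together by one Gaussian integral. Part 4 needs no case distinction, because the early stages and the delay are paid for by the same $2NC$ pulls.

Removing part 3 has two further benefits. That part applies an inequality for fixed weights and independent samples conditionally on the number of pulls, so a complete version would need an additional martingale argument. It also loses a factor $s=N\tau$. For $c=4$ this leaves a failure probability of order $1/s$ even with exact weights, which is not summable. The integral loses only a factor of order $\sqrt\tau$.

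## A Proofs

### A.1 Proof of Theorem 3.2

The only probabilistic input is a bound on the normalized squared error
$$Z^k_{\tau,i}=A^k_{\tau,i}\,\big(\widehat\mu^k_{\tau,i}-\mu_k\big)^2/\sigma^2 .$$
It is proved in Appendix A.2, together with Lemma 3.1.

**Lemma A.1.** *If (1) holds with $0<\varepsilon<1$, then for every agent $i$, arm $k$ and checkpoint $\tau$,*
$$\mathbb E\exp\left(\frac{Z^k_{\tau,i}}{2+4\varepsilon}\right)\le\sqrt{(2+1/\varepsilon)\,\tau}.$$

*Proof of Theorem 3.2.* By Lemma 3.1 we may assume (1), and we use nothing else about $C$. Fix an arm $k$ with $\Delta_k>0$. Assume $T\ge K$, since otherwise $n_T^k\le N$. Write
$$s=N\tau,\qquad \ell=\frac{32\,\sigma^2\ln(TN)}{(1-\varepsilon)\Delta_k^2}.$$
Call a pair $(\tau,i)$ *bad* if $Z^1_{\tau,i}>4\ln s$ or $Z^k_{\tau,i}>8\ln s$. Let $B$ be the number of bad pairs with $K<\tau\le T$.

If a pair with $\tau\le T$ is not bad and selects arm $k$, then $4\le c\le8$ gives
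$$\mu_1\le U^1_{\tau,i}\le U^k_{\tau,i}\le\mu_k+2\sqrt{8\sigma^2\ln s\,/A^k_{\tau,i}},$$
and so $n_\tau^k\le A^k_{\tau,i}/(1-\varepsilon)\le\ell$.

Let $\tau^*\le T$ be the last checkpoint with $n^k_{\tau^*}\le\ell+N$. It exists because $n_K^k=N$. The next $2C$ rounds contain $2NC$ pulls. Every later pull of arm $k$ up to time $T$ is selected from a checkpoint in $(\tau^*,T]$, hence by a bad pair. Each pair accounts for at most $C$ pulls, so
$$n_T^k\le\ell+N+2NC+CB.\tag{2}$$

For $\varepsilon=1/22$, Lemma A.1 reads $\mathbb E\,e^{11Z/24}\le\sqrt{24\tau}$. Markov's inequality and $s\ge4$ give
$$\mathbb P\big((\tau,i)\text{ is bad}\big)\le\sqrt{24\tau}\,\big(s^{-11/6}+s^{-11/3}\big)\le6\sqrt\tau\,s^{-11/6}=6N^{-11/6}\tau^{-4/3}.$$
Summing over the agents and the checkpoints, and using $N,K\ge2$,
$$\mathbb E[CB]\le6N^{-5/6}\sum_{m\ge1}\frac{C}{(K+mC)^{4/3}}\le6N^{-5/6}\int_K^\infty\frac{du}{u^{4/3}}=\frac{18}{N^{5/6}K^{1/3}}<9 .$$
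Take expectations in (2), multiply by $\Delta_k$ and sum over $k$. This is item 1, since $1/(1-\varepsilon)=1+1/21$. Item 2 follows from $\ln(44N)\le7\ln N$. $\square$

### A.2 Other proofs

*Proof of Lemma 3.1.* Let $\theta=\sqrt{2\ln(1/\lambda)}$, so that $\cosh\theta\le e^{\theta^2/2}=1/\lambda$. As $\mathsf T_C$ increases on $[1,\infty)$,
$$\mathsf T_C(1/\lambda)\ge\cosh C\theta\ge e^{C\theta}/2\ge N/\varepsilon .$$
Since $|\mathsf T_C|\le1$ on $[-1,1]$, we get $|q_C|\le\varepsilon/N$ on $[-\lambda,\lambda]$. The symmetric matrix $q_C(P)-\mathbf 1\mathbf 1^\top/N$ has eigenvalues $0,q_C(\lambda_2),\dots,q_C(\lambda_N)$. Its operator norm, and hence the absolute value of each entry, is at most $\varepsilon/N$. $\square$

*Proof of Lemma A.1.* Drop the indices and put $S=A(\widehat\mu-\mu_k)/\sigma$, so that $Z=S^2/A$. The weights $w_{ij}$ are positive and sum to $N$, and $1\le n^k_{\tau,j}\le\tau$. Thus $N\le A\le N\tau$.

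Fix $x\in\mathbb R$ and reveal the $N\tau$ pulls one at a time, round by round. To a pull of arm $k$ by agent $j$ in round $t$ attach the factor
$$\exp\big(xw_{ij}(X_{t,j}-\mu_k)/\sigma-(1+\varepsilon)w_{ij}x^2/2\big),$$
and to any other pull attach the factor $1$. Given the earlier pulls and the arm chosen, each factor has mean at most $1$, because $w_{ij}^2\le(1+\varepsilon)w_{ij}$. Their product therefore satisfies $\mathbb E\,e^{xS-(1+\varepsilon)Ax^2/2}\le1$. Since $A\ge N$,
$$\mathbb E\,e^{xS-(1+2\varepsilon)Ax^2/2}\le e^{-\varepsilon Nx^2/2}.$$
Integrate both sides over $x\in\mathbb R$, using Tonelli's theorem and $\int e^{xS-vx^2/2}dx=\sqrt{2\pi/v}\;e^{S^2/(2v)}$. We obtain
$$\mathbb E\left[\frac{e^{Z/(2+4\varepsilon)}}{\sqrt{(1+2\varepsilon)A}}\right]\le\frac1{\sqrt{\varepsilon N}} .$$
The claim follows from $A\le N\tau$. $\square$

This completes the proof of the main theorem. The remaining appendices are not needed for it.

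## B Extended Version of Theorem 3.2

The same argument handles general parameters, without the condition $\varepsilon<\frac{\eta-1}{7(\eta+1)}$ of [9, Appendix B].

**Theorem B.1.** *Let $\eta\ge1$ and $c=4\eta$, and assume (1) with $0<\varepsilon\le1/7$. Then*
$$R(T)<\sum_{k:\Delta_k>0}\frac{16\eta\,\sigma^2\ln(TN)}{(1-\varepsilon)\Delta_k}+\Big(N(2C+1)+\frac{77}{28\eta-27}\Big)\sum_{k=1}^K\Delta_k .$$

*Proof.* Define bad pairs with the threshold $4\eta\ln s$ for both arms. Then (2) holds with $16\eta$ in place of $32$ in $\ell$. Condition (1) also holds with $1/7$, so Lemma A.1 gives $\mathbb E\,e^{7Z/18}\le3\sqrt\tau$. A pair is thus bad with probability at most $6N^{-1/2}s^{-1-p}$, where $p=(28\eta-27)/18$. Hence
$$\mathbb E[CB]\le\frac6{\sqrt N}\sum_{m\ge1}\frac{NC}{(NK+mNC)^{1+p}}\le\frac{6}{\sqrt2\,p}<\frac{77}{28\eta-27}.\qquad\square$$

For $y=\eta-1>0$ we have $(1+28y)(10+2/y)=66+280y+2/y>77$. It follows that $77/(28\eta-27)<10+2/y\le4NC+2\eta/(\eta-1)$. So Theorem B.1 implies the general finite-time bound in item 1 of [9, Appendix B]. We do not pursue the refined lower-order terms in item 2 there.

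## C Example for Remark 3.3

**Proposition C.1.** *For every $M>0$ there are a graph and a nonnegative communication matrix with $\lambda=e^{-\ln^2(44N)}$, a horizon $T$, and a two-armed Gaussian bandit with $\sigma=1$ and gap $\Delta$, on which DDUCB has*
$$R(T)>M\big(\ln(TN)/\Delta+N\Delta\big).$$

For this $\lambda$ the prescribed stage length is $C=1$, and $\ln N/\sqrt{\ln(1/\lambda)}\le1$. The proposition therefore rules out both bounds of [9, Theorem 3.2] for general nonsymmetric matrices.

*Proof.* Let the agents be the $N=2^d$ binary strings of length $d$. Let $D$ be the transition matrix that deletes the first bit and appends a uniform bit. It is doubly stochastic and $D^d=\mathbf 1\mathbf 1^\top/N$, so its eigenvalues are $1,0,\dots,0$. Then $P=\lambda I+(1-\lambda)D$ has eigenvalues $1,\lambda,\dots,\lambda$. It is a communication matrix on the undirected de Bruijn graph, which is connected and has degrees at most $4$.

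Take $T=\lceil8M\rceil$ and $\Delta^2=1/(2T\,5^T)$. Compare the instances with mean vectors $(\Delta,0)$ and $(0,\Delta)$, drawing in advance a reward for every round, agent and arm. Apart from independent tie-breaking, the first $T$ actions of an agent depend only on the rewards of the at most $5^T$ agents within distance $T$ of her.

These rewards are at most $2T\,5^T$ independent Gaussians. Their joint laws under the two instances have Kullback–Leibler divergence at most $T\,5^T\Delta^2=1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$.

So for each of the $NT$ pulls, the probabilities that it is suboptimal under the two instances add up to at least $1/2$. One of the instances therefore has $R(T)\ge NT\Delta/4\ge2MN\Delta$. Since $T$ and $\Delta$ do not depend on $N$, we have $N\Delta>\ln(TN)/\Delta$ for all large $d$. $\square$
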